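\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem{exa}{Example}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{\lVert #1\rVert_{\mathrm{tr}}}
\def\midd{\mathrel{\Vert}}
\allowdisplaybreaks

\title{The Hellinger Risk of Maximum Likelihood\\ in Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a $d$-parameter exponential family, the maximum likelihood estimator is expected to have squared Hellinger error of order $d/n$.
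Finite-sample proofs of this rate rely on entropy, boundedness, or moment conditions.
This article shows that the rate holds without conditions if and only if $d\leq 2$.
For $d\leq 2$, it holds with a universal constant in every family and at every parameter.
For $d=3$, there is a regular family in which maximum likelihood is not uniformly consistent: along a sequence of parameters, the fitted and true distributions become singular, although another estimator has risk $O(\log n/n)$ uniformly.
In a regular family of any dimension, if the Kullback--Leibler divergence is at most $M$ times the squared Hellinger distance near the truth, the error is $O(Md/n)$, with no entropy condition.
The factor $M$ cannot be improved when $d\geq 3$ and $M\gtrsim\log d$.
We apply the bound to sieve maximum likelihood estimation.
\end{abstract}

\section{Introduction}

Exponential families are the basic models of likelihood theory and among the most widely used sieves.
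For a fixed regular family with $d$ parameters and a fixed true distribution, the maximum likelihood estimator (MLE) has squared Hellinger error asymptotically of order $d/n$.
Sieve estimation and minimax theory require more, since the family or the truth changes with $n$.
The estimation problem itself presents no obstacle.
Every exponential family is a VC-subgraph class, so the $\rho$-estimators of \citet{bbs2017} and \citet{bb2018} have squared Hellinger risk at most $Cd\log(en)/n$ with a universal constant $C$.
It is natural to ask whether the MLE has a guarantee of the same kind.

The available bounds for the MLE come with conditions.
\citet{ws1995} assume a bound on the bracketing entropy.
\citet{s1990}, \citet{bs1991}, and \citet{bm1998} use comparisons between the supremum norm and the $L^2$ norm on the sieve.
\citet{p1988}, \citet{s2012}, and \citet{ob2021} impose moment or smoothness conditions that make the log-likelihood nearly quadratic.
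In the other direction, many failures of the MLE are known \citep{b1958,lc1990,b2006,bb2018}.
As far as we know, none of them shows a failure of uniform Hellinger consistency in a full, correctly specified exponential family of fixed dimension with its usual densities.

Two recent papers are closest to this one.
\citet{cpz2026} found the worst-case size of the likelihood ratio statistic in fixed-design logistic regression.
It is of order $1$ for $d=1$, $\log\log\log n$ for $d=2$, and $d\log(en/d)$ for $d\geq 3$.
This statistic is a Kullback--Leibler divergence between the fitted and true distributions, so a large value does not imply a large Hellinger error.
\citet{k2026} gave a necessary and sufficient condition for the Kullback--Leibler divergence to be bounded by a multiple of the squared Hellinger distance; see also the witness condition of \citet{gm2020}.
He used it to weaken the assumption on the approximation error of a sieve MLE, while controlling the stochastic error by bracketing entropy.
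This leaves open whether the gap between the two discrepancies can harm the MLE when there is no approximation error at all.

In this article, we show that it can, starting at exactly three parameters, and we determine by how much.
With one or two parameters, the MLE has squared Hellinger error $O(1/n)$ with exponential tails and universal constants (Theorem~\ref{thm:two}).
With three parameters, it can assign probability at most $e^{-n}$ to an outcome that makes up almost all of the sample (Theorem~\ref{thm:three}).
In any dimension, a Hellinger bound on the Kullback--Leibler divergence with multiple $M$ gives the rate $Md/n$ (Theorem~\ref{thm:upper}), and this rate is attained when $d\geq 3$ and $M\gtrsim\log d$ (Theorem~\ref{thm:lower}).
The multiple in the Hellinger bound is therefore, up to constants, the worst-case cost of using maximum likelihood.

Section~\ref{sec:def} sets up the notation.
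Section~\ref{sec:bounds} proves the four theorems.
Section~\ref{sec:comp} compares them with Kullback--Leibler loss and with earlier conditions.
Section~\ref{sec:sieve} treats sieves, and Section~\ref{sec:conc} summarizes.

\section{Definition} \label{sec:def}

Let $X_1,\dots,X_n$ be independent with distribution $P_0$, and let $\Pn$ be their empirical measure.
We write $Pf=\int f\,dP$ and use lowercase letters for densities.
The letters $c$ and $C$ denote positive universal constants that may change from line to line.
Probabilities of exceptional events are outer probabilities where necessary.

\begin{defn}[Exponential family]
Given a $\sigma$-finite measure $\mu$ on $\mathcal{X}$ and a measurable map $T:\mathcal{X}\to\R^d$, the {\em $d$-parameter exponential family} $\cP$ consists of all densities $p_\theta\propto e^{\theta\cdot T}$ with $\theta\in\Theta=\{\theta:\int e^{\theta\cdot T}d\mu<\infty\}$.
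It is {\em regular} if $\Theta$ is open.
We allow $T$ to have redundant coordinates.
\end{defn}

\begin{defn}[Approximate maximizer]
For $\eta\geq 0$, a density $\hat p\in\cP$ is an {\em $\eta$-maximizer} if $\Pn\log\hat p\geq\Pn\log p-\eta$ for every $p\in\cP$.
An MLE is a $0$-maximizer.
\end{defn}

Let $h(p,q)^2=\int(\sqrt p-\sqrt q)^2\leq 2$ and $K(p\midd q)=P\log(p/q)$, and recall that $K\geq h^2$.
For all $P$ and $Q$, \citet[Theorem 2(i)]{k2026} states that
\begin{equation} \label{eq:kaji}
	\tfrac13P\bigl(\log\tfrac pq\,\one\{\tfrac pq>4\}\bigr)\leq K(p\midd q)\leq 3h(p,q)^2+P\bigl(\log\tfrac pq\,\one\{\tfrac pq>4\}\bigr).
\end{equation}
Since $P(p/q>4)\leq 4h(p,q)^2$, this includes the classical bound
\begin{equation} \label{eq:ub}
	K(p\midd q)\leq\bigl(3+4\log\lVert p/q\rVert_\infty\bigr)h(p,q)^2.
\end{equation}

Until Section~\ref{sec:sieve}, we assume $p_0\in\cP$.
When proving upper bounds, we shift the parameter so that $p_0$ corresponds to $\theta=0$, and write
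\[
	\Lambda(\theta)=\log P_0e^{\theta\cdot T},\qquad f_\theta=\log\frac{p_\theta}{p_0}=\theta\cdot T-\Lambda(\theta),\qquad V=\operatorname{span}\{1,T_1,\dots,T_d\}.
\]
Let $\lVert\cdot\rVert_2$ be the norm of $L^2(P_0)$, and define
\[
	\tn{g}=\bigl\lVert\lvert g\rvert\wedge 1\bigr\rVert_2,\qquad H(g)=\lVert e^{g/2}-1\rVert_2.
\]
The first is subadditive, and neither increases when $g$ is multiplied by $s\in[0,1]$.
We have
\begin{equation} \label{eq:H}
	H(f_\theta)=h(p_\theta,p_0),\qquad\tn g\leq 3H(g),\qquad h(p,p_0)\leq 2H(g)\ \text{ if }p\propto e^gp_0.
\end{equation}
The second relation holds pointwise because $1-e^{-1/2}>1/3$.
The third holds because normalizing $e^{g/2}$ moves it by at most $H(g)$ in $L^2(P_0)$.

We use two probabilistic tools.
The first is Markov's inequality in the form
\begin{equation} \label{eq:markov}
	\Pr(\Pn g\geq\log P_0e^g+y)\leq e^{-ny}.
\end{equation}
The second is the {\em $\varepsilon$-net theorem} \citep{hw1987,behw1989}.
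For a probability measure and a class of sets of VC dimension at most $v\geq 1$, there are at most $C(v/\varepsilon)\log(2/\varepsilon)$ points such that every set in the class of probability at least $\varepsilon$ contains one of them.
We apply it only to preimages of halfspaces and to intersections of two such sets.

\section{The Hellinger Bounds} \label{sec:bounds}

Both upper bounds start by reducing the problem to a Hellinger sphere.

\begin{lem} \label{lem:ray}
For $\theta\in\Theta$, the map $s\mapsto h(p_{s\theta},p_0)$ is continuous and nondecreasing on $[0,1]$.
Let $\rho>0$, and suppose that the sample satisfies
\begin{equation} \label{eq:sphere}
	\Pn f_\theta<K(p_\theta\midd p_0)\qquad\text{whenever }h(p_\theta,p_0)=\rho.
\end{equation}
Then, for every $p\in\cP$ with $h(p,p_0)>\rho$, there is $q\in\cP$ with $h(q,p_0)=\rho$ and $\Pn\log(q/p)\geq h(p,q)^2$.
In particular, every $\eta$-maximizer satisfies $h(\hat p,p_0)\leq\rho+\sqrt\eta$.
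\end{lem}

\begin{proof}
The function $\lambda(s)=\Lambda(s\theta)$ is convex, continuous on $[0,1]$, and smooth on $(0,1)$.
The first claim follows from $h(p_{s\theta},p_0)^2=2-2e^{\lambda(s/2)-\lambda(s)/2}$.
For $p=p_\theta$, choose $q=p_{s\theta}$ with $s\in(0,1)$ and $h(q,p_0)=\rho$.
Since $K(q\midd p_0)=s\lambda'(s)-\lambda(s)$, condition (\ref{eq:sphere}) says that $\Pn\theta\cdot T<\lambda'(s)$.
Therefore,
\[
	\Pn\log\tfrac qp\geq\lambda(1)-\lambda(s)-(1-s)\lambda'(s)=K(q\midd p)\geq h(p,q)^2.\qedhere
\]
\end{proof}

\subsection{Two Parameters}

The first theorem makes no assumption on the family other than its dimension.

\begin{thm}[Universal bound for $d\leq 2$] \label{thm:two}
Let $\cP$ be an exponential family with $d\leq 2$, and let $p_0\in\cP$, $n\geq 1$, and $\rho>0$.
With probability at least $1-Ce^{-cn\rho^2}$, every $\eta$-maximizer, for every $\eta\geq 0$, satisfies
\[
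	h(\hat p,p_0)\leq\rho+\sqrt\eta.
\]
\end{thm}

\begin{rem}
The likelihood ratio is not bounded in probability over Hellinger balls (Example~\ref{exa:two}).
The proof shows that it is bounded along any fixed line in the parameter space.
It then shows that a violation of (\ref{eq:sphere}) can be detected on a sparse collection of lines.
\end{rem}

\begin{proof}
We may assume that $d=2$.
After changing $c$ and $C$, we may also assume that $\rho\leq 1/10$ and that $n\rho^2$ exceeds a large constant.
Let $B=\{\theta\in\Theta:h(p_\theta,p_0)\leq\rho\}$.
We bound the probability that (\ref{eq:sphere}) fails.

{\em Step 1: A single line.}
We claim that for every line $\Gamma\subset\R^2$ and $y>0$,
\begin{equation} \label{eq:line}
	\Pr(\Pn f_\theta\geq 2y\text{ for some }\theta\in\Gamma\cap B)\leq(3+12\rho^2/y)e^{-ny}.
\end{equation}
Take $\theta_0,\theta_1\in\Gamma\cap B$ and set $\theta_t=(1-t)\theta_0+t\theta_1$.
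The function $\varphi(t)=(1-t)\Lambda(\theta_0)+t\Lambda(\theta_1)-\Lambda(\theta_t)$ is continuous, concave, and nonnegative on $[0,1]$.
Hence
\[
	\varphi\leq 2\varphi(\tfrac12)=-2\log\bigl(1-\tfrac12h(p_{\theta_0},p_{\theta_1})^2\bigr)\leq-2\log(1-2\rho^2)\leq 6\rho^2.
\]
As $\varphi$ is unimodal, at most $3+12\rho^2/y$ points, including $0$ and $1$, divide $[0,1]$ into intervals on which $\varphi$ oscillates by at most $y$.
Since $\Pn f_{\theta_t}-\varphi(t)$ is affine in $t$, the maximum of $\Pn f_{\theta_t}$ exceeds its maximum over these points by at most $y$.
Apply (\ref{eq:markov}) at each point, and exhaust $\Gamma\cap B$ by an increasing sequence of segments.
This proves (\ref{eq:line}).

{\em Step 2: Centering.}
By the centerpoint theorem \citep{r1946}, we can translate $T$ so that $g_\theta=\theta\cdot T$ satisfies $P_0(g_\theta\geq 0)\geq 1/3$ for every $\theta\in\R^2$.
Then $P_0(\lvert f_\theta\rvert\geq\lvert\Lambda(\theta)\rvert)\geq 1/3$, so (\ref{eq:H}) gives $\lvert\Lambda(\theta)\rvert\wedge 1\leq 3\sqrt3\,h(p_\theta,p_0)$.
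Consequently,
\begin{equation} \label{eq:center}
	\lvert\Lambda(\theta)\rvert\leq 1\quad\text{and}\quad\tn{g_\theta}\leq 9h(p_\theta,p_0)\qquad\text{for }\theta\in B.
\end{equation}

{\em Step 3: Two parallelograms.}
Fix $R<\infty$.
It suffices to treat $\lvert\theta\rvert<R$, with a probability bound that does not depend on $R$.
For $t>0$, the set $S_t=\{\theta\in\R^2:\lvert\theta\rvert\leq R,\ \tn{g_\theta}\leq t\}$ is a compact neighborhood of $0$.
Choose $e_1,e_2\in S_t$ to maximize $\lvert\det(e_1,e_2)\rvert$, and put
\[
	\Pi_t=\{\alpha_1e_1+\alpha_2e_2:\lvert\alpha_1\rvert\leq 1,\ \lvert\alpha_2\rvert\leq 1\}.
\]
Cramer's rule gives $S_t\subset\Pi_t$, and subadditivity gives $\tn{g_\theta}\leq 2t$ on $\Pi_t$.
A boundary point $\theta$ of $\Pi_t$ with $\lvert\theta\rvert<R$ has $\tn{g_\theta}\geq t$, for otherwise it would be interior to $S_t$.

With $e_1,e_2$ chosen for $t=9\rho$, let $U=\{\lvert g_{e_1}\rvert\vee\lvert g_{e_2}\rvert>1\}$.
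By (\ref{eq:center}),
\begin{equation} \label{eq:U}
	P_0(U)\leq 162\rho^2,\qquad\{g_\theta>2\}\subset U\quad\text{for }\theta\in B\text{ with }\lvert\theta\rvert<R.
\end{equation}

{\em Step 4: Detecting a violation.}
Suppose that $\lvert\theta\rvert<R$, $h(p_\theta,p_0)=\rho$, and $\Pn f_\theta\geq K$, where $K=K(p_\theta\midd p_0)$.
Then $\rho^2\leq K<\infty$.
For $s\in(0,1]$, we have $s\theta\in B$ and
\begin{equation} \label{eq:gain}
	\Pn f_{s\theta}\geq sK,\qquad\Pn f_{s\theta}\geq K(p_{s\theta}\midd p_0)\geq h(p_{s\theta},p_0)^2.
\end{equation}
The first inequality follows from concavity of the log-likelihood, and the second from $\Pn g_\theta\geq P_\theta g_\theta\geq P_{s\theta}g_\theta$.

If $\tn{g_\theta}>\rho/5$, then $\theta\notin\Pi_{\rho/10}$, so some $s\theta$ lies on the boundary of $\Pi_{\rho/10}$.
By (\ref{eq:center}), $h(p_{s\theta},p_0)\geq\rho/90$, and hence $\Pn f_{s\theta}\geq\rho^2/8100$.
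The boundary lies in four fixed lines.
By (\ref{eq:line}), this case has probability at most $Ce^{-cn\rho^2}$.

Suppose instead that $\tn{g_\theta}\leq\rho/5$.
We have $H(g_\theta)\geq\rho/2$ by (\ref{eq:H}), and $(e^{y/2}-1)^2\leq 3(y^2\wedge 1)$ for $y\leq 2$.
Thus,
\[
	P_0e^{g_\theta}\one\{g_\theta>2\}\geq\tfrac14\rho^2-\tfrac3{25}\rho^2\geq\tfrac18\rho^2.
\]
Let $L=\lceil 200K/\rho^2\rceil\geq 200$.
By (\ref{eq:center}) and (\ref{eq:kaji}),
\[
	P_0e^{g_\theta}\one\{g_\theta>L\}\leq eP_\theta(f_\theta>L-1)\leq\frac{3eK}{L-1}\leq\frac{\rho^2}{16}.
\]
It follows that $P_0(2<g_\theta\leq L)\geq e^{-L}\rho^2/16$.
By (\ref{eq:U}), this set has probability at least $ce^{-L}$ under $P_0(\cdot\mid U)$.

For each integer $L\geq 200$, the $\varepsilon$-net theorem therefore provides a set $Z_L$ of at most $Ce^{2L}$ points, chosen independently of $\theta$ and of the sample, such that $2<g_\theta(z)\leq L$ for some $z\in Z_L$.
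We discard any $z$ with $T(z)=0$.
Let $k=\lfloor g_\theta(z)\rfloor$ and $s=k/g_\theta(z)\in[2/3,1]$.
Then $s\theta$ lies on the line $\{\theta':\theta'\cdot T(z)=k\}$, which is one of at most $CLe^{2L}$ fixed lines.
By (\ref{eq:gain}), $\Pn f_{s\theta}\geq 2K/3\geq L\rho^2/302$.
By (\ref{eq:line}), the second case has probability at most
\[
	\sum_{L\geq 200}CLe^{2L}e^{-Ln\rho^2/604}\leq Ce^{-cn\rho^2}.
\]
Lemma~\ref{lem:ray} completes the proof.
\end{proof}

\subsection{Three Parameters} \label{sec:three}

With one more parameter, the Hellinger error can approach its largest possible value.
Let $\mathcal{X}=\{a,b\}\cup\{x_j,y_j:j\geq 3\}$.
Put $r_j=e^{-j^2}$ and $u_j=\sqrt{\log j}$, and define $T$ and $\mu$ as follows.
\begin{center}
\begin{tabular}{ccc}
\toprule
Point & $T$ & $\mu$\\
\midrule
$a$ & $(0,0,0)$ & $1$\\
$b$ & $(1,0,0)$ & $1$\\
$x_j$ & $(0,\,r_j,\,jr_j)$ & $1/(j\log j\,(\log\log j)^2)$\\
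$y_j$ & $(-u_j,\,2r_j,\,2jr_j)$ & $j^{-3/2}$\\
\bottomrule
\end{tabular}
\end{center}
Since $\sum_jj^{-3/2}e^{tu_j}<\infty$ for every $t$, this family is regular, with $\Theta=\R^3$.
It does not depend on $n$.

\begin{thm}[Failure for $d=3$] \label{thm:three}
In this family, there are parameters $\theta_n$ such that $P_{\theta_n}(\{a\})\to 1$ and the following holds.
With probability tending to one under $P_{\theta_n}^n$, the MLE exists, is unique, and satisfies $\hat P(\{a\})\leq e^{-n}$.
In particular, $h(\hat p,p_{\theta_n})^2\to 2$ in probability.
\end{thm}

\begin{rem}
The last two parameters can raise the probability of one rare observation $x_i$ while barely affecting the other observations.
The gain is capped because the unobserved point $y_i$ rises twice as fast on the logarithmic scale.
Increasing the first parameter suppresses $y_i$ and lifts the cap, but it moves mass from $a$ to $b$.
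The MLE accepts this exchange, because one log-likelihood ratio outweighs all the others.
At each fixed parameter, the MLE is of course still consistent.
\end{rem}

\begin{proof}
Let $J=\lceil e^{64n^2}\rceil$ and $\theta_n=(-\frac12\log n,\,-1/r_J,\,0)$.
Consider the unnormalized masses $e^{\theta_n\cdot T}\mu$.
Those of $a$ and $b$ are $1$ and $n^{-1/2}$.
For $j\geq J$, we have $u_j\geq 8n$ and $n^{u_j/2}\leq j^{1/4}$.
So the points $y_j$ with $j\geq J$ have total mass $O(J^{-1/4})$.
For $j<J$, we have $r_j/r_J\geq J$, so the points with $j<J$ have total mass $O(J^{1/4}e^{-J})$.
The points $x_j$ with $j\geq J$ have total mass of order $1/\log\log J\asymp 1/\log n$, and each has mass at most $1/J$.

Hence $P_{\theta_n}(\{a\})\to 1$.
With probability tending to one, the sample contains $a$, $b$, and two distinct points $x_j$, but contains no $y_j$ and no $x_j$ with $j<J$.
We work on this event.
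Four of the observed values of $T$ are affinely independent, so $\Pn T$ is interior to the convex support.
The MLE therefore exists uniquely and solves $\hat PT=\Pn T$ \citep[Chapter 9]{bn1978}.

Write $m(x)=n\hat P(\{x\})$ for the fitted counts, and let $i\geq J$ be the smallest observed index.
Consider the statistic
\[
	\ell_i=\bigl(T_3-(i-1)T_2\bigr)/r_i.
\]
It vanishes at $a$ and $b$, and $\ell_i(x_j)=\frac12\ell_i(y_j)=(j-i+1)r_j/r_i$.
This number is nonpositive for $j<i$, equals $1$ for $j=i$, and lies in $(0,e^{-2i}]$ for $j>i$.
Thus, $1\leq n\Pn\ell_i=n\hat P\ell_i\leq m(x_i)+2m(y_i)+2ne^{-2i}$.
Since $i>n$,
\begin{equation} \label{eq:pin}
	m(x_i)+2m(y_i)\geq\tfrac34.
\end{equation}
The likelihood equation for $T_1$ reads $m(b)-\sum_ju_jm(y_j)=n\Pn(\{b\})\geq 0$.
Hence $m(y_i)\leq n/u_i\leq 1/8$, and so $m(x_i)\geq 1/2$.
In terms of the density with respect to $\mu$, we obtain $\hat p(y_i)\leq i^{3/2}/(8n)$ and $\hat p(x_i)\geq i/(2n)$.

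Every density in the family satisfies
\begin{equation} \label{eq:toric}
	p(y_i)=\frac{p(x_i)^2}{p(a)}\Bigl(\frac{p(a)}{p(b)}\Bigr)^{u_i}.
\end{equation}
Since $\hat p(a)\leq 1$ and $\hat p(b)\leq 1$, it follows that
\[
	\hat p(a)^{u_i}\leq\frac{\hat p(y_i)}{\hat p(x_i)^2}\leq\frac{n}{\sqrt i}=ne^{-u_i^2/2}.
\]
Finally, $u_i\geq 8n$ gives $\hat P(\{a\})=\hat p(a)\leq n^{1/(8n)}e^{-4n}\leq e^{-n}$.
\end{proof}

\subsection{Any Number of Parameters}

In Theorem~\ref{thm:three}, the family contains densities that are close to the truth in the Hellinger distance but far from it in the Kullback--Leibler divergence.
We now show that excluding such densities suffices in every regular family.
For $\delta\in(0,1]$ and $M\geq 1$, consider the {\em Hellinger dominance condition}
\begin{equation} \label{asm:HD} \tag{HD}
	K(p\midd p_0)\leq M\delta^2\qquad\text{for every }p\in\cP\text{ with }h(p,p_0)\leq\delta.
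\end{equation}
By (\ref{eq:kaji}), this is equivalent, up to a constant factor in $M$, to the same bound on $P(\log\frac p{p_0}\one\{\frac p{p_0}>4\})$.
It is thus a version of condition (L1) of \citet{k2026}, with the roles of the model density and the true density exchanged.

\begin{thm}[Upper bound under (\ref{asm:HD})] \label{thm:upper}
Let $\cP$ be a regular $d$-parameter exponential family, and let $p_0\in\cP$ satisfy (\ref{asm:HD}).
If $n\delta^2\geq CMd$, then with probability at least $1-e^{-cn\delta^2}$,
\begin{equation} \label{eq:lr}
	\Pn\log\frac p{p_0}\leq\delta^2-\bigl(h(p,p_0)-\delta\bigr)_+^2\qquad\text{for every }p\in\cP,
\end{equation}
and every $\eta$-maximizer satisfies $h(\hat p,p_0)\leq\delta+\sqrt\eta$.
\end{thm}

The proof replaces brackets by convex combinations.
We write every log-likelihood ratio in a Hellinger ball as an average of functions from a fixed set of size $e^{CMd}$, and apply (\ref{eq:markov}) to that set.
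Three lemmas prepare the construction.
The first shows that, under (\ref{asm:HD}), the upper tail of a function in $V$ is controlled by its values below a level of order $M$.

\begin{lem} \label{lem:trunc}
Suppose that $\cP$ is regular and (\ref{asm:HD}) holds.
If $L\geq 110M$, $g\in V$, and $H(g\wedge L)\leq\delta/8$, then $P_0e^g\one\{g>L\}\leq 5M\delta^2/L$.
\end{lem}

\begin{proof}
First suppose that $H(g)\leq\delta/4$.
Then $P_0e^g\leq 25/16$, and $p=e^gp_0/P_0e^g$ is a member of $\cP$ with $h(p,p_0)\leq\delta$.
On $\{g>L\}$, we have $\log(p/p_0)>L-1$.
So (\ref{eq:kaji}) and (\ref{asm:HD}) give
\[
	P_0e^g\one\{g>L\}\leq\frac{25}{16}\cdot\frac{3M\delta^2}{L-1}\leq\frac{5M\delta^2}L.
\]

It remains to exclude $H(g)>\delta/4$.
The nondecreasing map $s\mapsto H(sg)\in[0,\infty]$ is left-continuous by monotone convergence.
It is right-continuous by dominated convergence, since $\Theta$ is open.
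If $H(g)>\delta/4$, there is therefore $s\in(0,1)$ with $H(sg)=\delta/4$.
Applying the first part to $sg$ yields the contradiction
\[
	\frac{\delta^2}{16}\leq H((sg)\wedge L)^2+P_0e^{sg}\one\{sg>L\}\leq\frac{\delta^2}{64}+\frac{\delta^2}{22}.\qedhere
\]
\end{proof}

The second lemma covers a ball of $\tn\cdot$ by ellipsoids, each after removing a small part of the sample space.
Its proof combines the random sampling method of \citet{cs1989} with a leave-one-out bound on leverages, as in \citet{c2015}.

\begin{lem} \label{lem:cover}
Let $D=\dim V$ and $0<\sigma\leq 1/2$.
The set $\{f\in V:\tn f\leq\sigma\}$ is covered by at most $C^D$ sets $E$ with the following property.
There is $U\subset\mathcal{X}$, depending on $E$, such that $P_0(U)\leq 9\sigma^2$, every $g\in V$ is bounded on $U^c$, and for each $\varepsilon\in(0,1]$, the set $E$ is covered by $(C/\varepsilon)^D$ balls of radius $\varepsilon\sigma$ in the seminorm $\lVert g\one_{U^c}\rVert_2$.
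\end{lem}

\begin{proof}
Let $m=\lceil D/\sigma^2\rceil\leq 5D/(4\sigma^2)$.
For $z\in\mathcal{X}^m$, define
\[
	q_z(g)=\sum_{j=1}^mg(z_j)^2,\qquad s_z(x)=\sup\{g(x)^2:g\in V,\ q_z(g)\leq 1\}\in[0,\infty].
\]
Call $z$ {\em good} if $P_0(s_z\wedge 1)\leq 9\sigma^2$.
We claim that if $\tn f\leq\sigma$, then
\begin{equation} \label{eq:good}
	P_0^m\bigl(z\text{ is good and }q_z(f)\leq 8D\bigr)\geq\tfrac12e^{-3D}.
\end{equation}

Let $A=\{\lvert f\rvert\leq 1\}$.
Then $P_0(A)\geq 1-\sigma^2$, so $P_0^m(A^m)\geq e^{-3D}$.
Draw $z_1,\dots,z_{m+1}$ independently from $P_A=P_0(\cdot\mid A)$, and let $z=(z_1,\dots,z_m)$.
We have $\mathbb{E}q_z(f)\leq\frac43m\sigma^2\leq 2D$.
The orthogonal projection of $\R^{m+1}$ onto $\{(g(z_j))_{j\leq m+1}:g\in V\}$ has trace at most $D$.
With $s=s_z(z_{m+1})$, its last diagonal entry is $s/(1+s)$, read as $1$ if $s=\infty$.
This is at least $(s\wedge 1)/2$.
By exchangeability, $\mathbb{E}P_A(s_z\wedge 1)\leq 2D/(m+1)\leq 2\sigma^2$.
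By Markov's inequality, with probability at least $1/2$ we have both $q_z(f)\leq 8D$ and $P_A(s_z\wedge 1)\leq 8\sigma^2$.
The latter makes $z$ good, which proves (\ref{eq:good}).

The sets $\{z:q_z(f)\leq 8D\}$, indexed by $f$, are preimages of halfspaces in the space of quadratic forms on $V$.
Their VC dimension is at most $D^2+1$.
Apply the $\varepsilon$-net theorem to $P_0^m$ conditioned on $z$ being good.
By (\ref{eq:good}), we obtain at most $C^D$ good points $z$ whose sets $E=\{g\in V:q_z(g)\leq 8D\}$ cover $\{f\in V:\tn f\leq\sigma\}$.

For such a $z$, let $U=\{s_z>1\}$.
Then $P_0(U)\leq 9\sigma^2$, and $g^2\leq q_z(g)$ on $U^c$.
Choose a $q_z$-orthonormal basis $(g_k)$ of $V$ modulo the null space of $q_z$ such that the functions $g_k\one_{U^c}$ are orthogonal in $L^2(P_0)$.
On $U^c$, we have $\sum_kg_k^2=s_z$.
Hence $\{g\one_{U^c}:g\in E\}$ is an ellipsoid whose semiaxes $a_k$ satisfy
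\[
	\sum_ka_k^2=8DP_0s_z\one_{U^c}\leq 72D\sigma^2.
\]
By comparing volumes, it is covered by $\prod_k3(1\vee a_k/(\varepsilon\sigma))$ balls of radius $\varepsilon\sigma$.
By the arithmetic--geometric mean inequality, this is at most $3^D(1+72/\varepsilon^2)^{D/2}$.
\end{proof}

The third lemma produces the convex combinations.
The point is that the finite set lies inside the polyhedron, however thin the polyhedron is.

\begin{lem} \label{lem:poly}
Let $Q$ be a polyhedron in a $D$-dimensional Euclidean space, defined by at most $J$ inequalities, where $J\geq D$.
Let $\mathbb{B}_r$ be the closed ball of radius $r>0$ around a fixed point of $Q$.
Then $Q\cap\mathbb{B}_r$ is contained in the convex hull of at most $(5eJ/D)^D$ points of $Q\cap\mathbb{B}_{2r}$.
\end{lem}

\begin{proof}
Take the center to be $0$ and $r=1$.
The polyhedron has at most $\sum_{i\leq D}\binom Ji\leq(eJ/D)^D$ nonempty faces.
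For each face $F$, choose at most $5^D$ points of $F\cap\mathbb{B}_2$ such that every point of $F\cap\mathbb{B}_2$ is within distance $1$ of one of them.

Given a vector $u$, let $x$ maximize $\langle u,\cdot\rangle$ on $Q\cap\mathbb{B}_2$.
The optimality conditions give $u=v+\lambda x$, where $v$ is in the normal cone of $Q$ at $x$, $\lambda\geq 0$, and $\lambda=0$ unless $\lvert x\rvert=2$.
Let $x'$ be a chosen point in the smallest face containing $x$, with $\lvert x'-x\rvert\leq 1$.
For $y\in Q\cap\mathbb{B}_1$, we have $\langle v,y\rangle\leq\langle v,x\rangle=\langle v,x'\rangle$.
If $\lvert x\rvert=2$, we also have $\langle x,y\rangle\leq 2\leq\langle x,x'\rangle$.
Thus $\langle u,y\rangle\leq\langle u,x'\rangle$, so no hyperplane strictly separates $y$ from the chosen points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $D=\dim V\leq d+1$, and set
\[
	\rho=\delta/112,\qquad L=\lceil C_0M\rceil,\qquad r=e^{-2L}\rho,
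\]
where $C_0$ is a large universal constant.
Let $\mathcal{F}$ be a bounded subset, in the finite-dimensional space $V$, of $\{f_\theta:h(p_\theta,p_0)\leq\rho\}$.
Our bounds will not depend on $\mathcal{F}$.
Apply Lemma~\ref{lem:cover} with $\sigma=3\rho$, and fix one of the pairs $(E,U)$.
For $f\in\mathcal{F}$,
\begin{equation} \label{eq:mass}
	P_0(U)\leq 81\rho^2,\qquad P_0e^f\one_U\leq(9\rho+\rho)^2=100\rho^2.
\end{equation}

{\em Step 1: A polyhedron controls $U$.}
Let $\mathcal{T}=\{j/L:j\in\mathbb{Z},\ \lvert j\rvert\leq L^2\}$.
The sets $\{f\leq t<g\}$ with $f,g\in V$ and $t\in\R$ have VC dimension at most $CD$.
Let $Z$ be an $\varepsilon$-net for them under $P_0(\cdot\mid U)$, with $\varepsilon=e^{-2L}/\lvert\mathcal{T}\rvert$.
If $P_0(U)=0$, take $Z$ empty.
Then $\lvert Z\times\mathcal{T}\rvert\leq De^{CL}$.
For $f\in\mathcal{F}$, define
\[
	Q_f=\{g\in V:g(z)\leq t\text{ for all }(z,t)\in Z\times\mathcal{T}\text{ with }f(z)\leq t\}.
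\]
This polyhedron contains $f$.
Subgraphs of functions in $V$ have VC dimension at most $D$, so by Sauer's lemma there are at most $e^{CLD}$ distinct polyhedra $Q_f$.

If $g\in Q_f$, then $Z$ misses $\{f\leq t<g\}$ for every $t\in\mathcal{T}$.
The union of these sets meets $U$ in a set of probability at most $e^{-2L}P_0(U)$.
Outside the union, $g\wedge L\leq(f\vee(-L))+1/L$.
Therefore,
\begin{equation} \label{eq:onU}
\begin{aligned}
	P_0e^{g\wedge L}\one_U&\leq e^{1/L}\bigl(P_0e^f\one_U+e^{-L}P_0(U)\bigr)+e^{-L}P_0(U)\\
	&\leq P_0e^f\one_U+C\rho^2/L.
\end{aligned}
\end{equation}

{\em Step 2: The nonlinear part of the total mass.}
Define $R(g)=P_0(e^g-1-g\one_{U^c})$.
We claim that for $f\in\mathcal{F}$,
\begin{equation} \label{eq:R}
	g\in Q_f\ \text{ and }\ \lVert(g-f)\one_{U^c}\rVert_2\leq r\qquad\Longrightarrow\qquad R(g)\leq R(f)+\rho^2/4.
\end{equation}
The map $y\mapsto e^{(y\wedge L)/2}$ is Lipschitz with constant $e^{L/2}/2$, so $\lVert(e^{(g\wedge L)/2}-1)\one_{U^c}\rVert_2\leq 2\rho$.
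On $U$, use $(e^{y/2}-1)^2\leq e^y+1$ together with (\ref{eq:mass}) and (\ref{eq:onU}).
For large $C_0$, we obtain
\[
	H(g\wedge L)^2\leq(4+101+81)\rho^2\leq(\delta/8)^2.
\]
Lemma~\ref{lem:trunc} now gives $P_0(e^g-e^{g\wedge L})\leq 5M\delta^2/L$.

Next, let $w(y)=e^{y\wedge L}-1-y$.
Since $\lvert w'(y)\rvert\leq e^L(\lvert y\rvert\wedge 1)$ for $y\neq L$,
\[
	\lvert w(g)-w(f)\rvert\leq e^L\lvert g-f\rvert\bigl((\lvert f\rvert\wedge 1)+\lvert g-f\rvert\bigr).
\]
The Cauchy--Schwarz inequality gives $P_0\lvert w(g)-w(f)\rvert\one_{U^c}\leq e^Lr(3\rho+r)\leq 4e^{-L}\rho^2$.
Finally,
\begin{align*}
	R(g)&=P_0(e^g-e^{g\wedge L})+P_0(e^{g\wedge L}-1)\one_U+P_0w(g)\one_{U^c},\\
	R(f)&\geq P_0(e^f-1)\one_U+P_0w(f)\one_{U^c}.
\end{align*}
Hence $R(g)-R(f)\leq 5M\delta^2/L+C\rho^2/L+4e^{-L}\rho^2$, which proves (\ref{eq:R}) for large $C_0$.

{\em Step 3: A finite set.}
Add a sufficiently small positive definite quadratic form to $\lVert g\one_{U^c}\rVert_2^2$.
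This gives a Euclidean norm on $V$ that dominates the seminorm and exceeds it by at most $r/6$ on the bounded set $\mathcal{F}-\mathcal{F}$.
By Lemma~\ref{lem:cover} and Step~1, we can partition $\mathcal{F}\cap E$ into at most $e^{CLD}$ classes of diameter at most $r/3$ in this norm, on each of which $Q_f$ is constant.

Apply Lemma~\ref{lem:poly} to each class, with radius $r/3$ and center in the class.
The class lies in the convex hull of at most $e^{CLD}$ functions $g$.
Each of these belongs to $Q_f$ and is within distance $r$ of $f$, for every $f$ in the class.
Over all classes and all pairs $(E,U)$, we have selected at most $e^{CMd}$ functions.

{\em Step 4: The union bound.}
By (\ref{eq:markov}) and $\log x\leq x-1$, except on an event of probability at most $e^{CMd-n\rho^2/2}\leq e^{-n\rho^2/4}$, every selected $g$ satisfies
\[
	\Pn g\leq P_0e^g-1+\rho^2/2=P_0g\one_{U^c}+R(g)+\rho^2/2.
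\]
Write $f\in\mathcal{F}$ as a convex combination of the functions selected for its class.
The maps $g\mapsto\Pn g$ and $g\mapsto P_0g\one_{U^c}$ are linear, so (\ref{eq:R}) yields
\[
	\Pn f\leq P_0f\one_{U^c}+R(f)+\tfrac34\rho^2=P_0e^f-1+\tfrac34\rho^2=\tfrac34\rho^2.
\]

Let $\mathcal{F}$ increase to $\{f_\theta:h(p_\theta,p_0)\leq\rho\}$.
With probability at least $1-e^{-n\rho^2/4}$, we have $\Pn f_\theta\leq\frac34\rho^2$ on this whole set.
Since $K\geq h^2$, condition (\ref{eq:sphere}) holds.
Both conclusions follow from Lemma~\ref{lem:ray} and the triangle inequality.
\end{proof}

\subsection{Sharpness of the Multiple}

A finite version of the family in Section~\ref{sec:three} shows that the condition $n\delta^2\gtrsim Md$ cannot be weakened.
On a finite sample space, $\eta$-maximizers exist for every $\eta>0$.

\begin{thm}[Lower bound under (\ref{asm:HD})] \label{thm:lower}
Let $d\geq 3$, $M\geq C\log d$, $0<\delta\leq 1/100$, and $d\leq n\delta^2\leq cMd$.
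There are a $d$-parameter exponential family $\cP$ on a finite set and $p_0\in\cP$ satisfying (\ref{asm:HD}) such that, with probability at least $0.9$, every $\eta$-maximizer satisfies
\[
	h(\hat p,p_0)>2\delta-\sqrt\eta.
\]
\end{thm}

\begin{proof}
Set
\[
	k=\lfloor d/3\rfloor,\qquad\tau=n\delta^2/k\geq 1,\qquad N=\lceil e^{2000\tau}\rceil,\qquad u=100n\delta/k.
\]
The sample space consists of a point $a$ with $T(a)=0$ and of $k$ disjoint blocks.
Each block has its own points $b$ and $x_j,y_j$ for $n<j\leq n+N$.
Each block also has its own three coordinates of $T$, which vanish outside the block and are given on it by
\[
	T(b)=(1,0,0),\qquad T(x_j)=(0,r_j,jr_j),\qquad T(y_j)=(-u,2r_j,2jr_j).
\]
Any remaining coordinates are zero.
Let $\mu=P_0$ give mass $1/(2k)$ to each $b$, mass $10/(nN)$ to each $x_j$, and mass $\pi=1/(100nN)$ to each $y_j$.
The remaining mass, which is at least $1/4$, goes to $a$.
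Thus $p_0=1$.

If $h(p,p_0)\leq\delta$, then $p\leq(1+\delta/\sqrt\pi)^2$, where $\delta^2/\pi=100Nk\tau$.
By (\ref{eq:ub}), $K(p\midd p_0)$ is at most a universal multiple of $(\tau+\log k)\delta^2$.
Since $k\geq d/5$, this gives (\ref{asm:HD}) for suitable constants in the statement.

Let $\bar p$ maximize the likelihood over the closure of $\cP$, which is compact.
The closure is invariant under exponential tilting by $T$, so differentiation gives $\bar PT=\Pn T$.
Hence $\Pn\log p=\bar P\log p$ for $p\in\cP$, and the supremum of this quantity is $\bar P\log\bar p$.
Every $\eta$-maximizer therefore satisfies $h(\bar p,\hat p)^2\leq K(\bar p\midd\hat p)\leq\eta$.
It suffices to show that $h(\bar p,p_0)>2\delta$ with probability at least $0.9$.

Call a block {\em active} if the sample contains at least one of its points $x_j$, none of its points $y_j$, and at least $n/(2k)-8n\delta/k$ copies of its point $b$.
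Since $n\delta/k\geq\sqrt{n/k}$, a union bound and Chebyshev's inequality show that a block is inactive with probability at most $e^{-10}+1/100+1/128<0.02$.
By Markov's inequality, at least half of the blocks are active with probability at least $0.9$.

Suppose that this occurs and that $h(\bar p,p_0)\leq 2\delta$.
Then $\lvert\sqrt{\bar p(a)}-1\rvert\leq 4\delta$, and $\lvert\sqrt{\bar p(b)}-1\rvert\leq 4\delta$ in some active block.
Thus $\bar p(a)$ and $\bar p(b)$ lie in $[e^{-9\delta},1+9\delta]$.
Let $i$ be the smallest observed index in this block, and put $m(x)=n\bar P(\{x\})$.
The derivation of (\ref{eq:pin}) applies without change.
The likelihood equation for the first coordinate of the block gives
\[
	u\,m(y_i)\leq m(b)-n\Pn(\{b\})\leq\frac{9n\delta}{2k}+\frac{8n\delta}k=\frac u8.
\]
So $m(y_i)\leq 1/8$ and $m(x_i)\geq 1/2$; that is, $\bar p(y_i)\leq 25N/2$ and $\bar p(x_i)\geq N/20$.
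By continuity, (\ref{eq:toric}) holds for $\bar p$ with exponent $u$.
Therefore,
\[
	\frac{25N}2\geq\frac{N^2}{400}e^{-9\delta-18u\delta},\qquad\text{that is,}\qquad N\leq 5000e^{9\delta+1800\tau}.
\]
This contradicts the choice of $N$.
\end{proof}

The two bounds determine the worst-case risk.
Let $\mathcal{R}(d,M,n)$ be the supremum of $\mathbb{E}h(\hat p,p_0)^2$ over all regular $d$-parameter families $\cP$, all $p_0\in\cP$ such that
\begin{equation} \label{eq:global}
	K(p\midd p_0)\leq Mh(p,p_0)^2\qquad\text{for every }p\in\cP,
\end{equation}
and all estimators $\hat p$ that are $(1/n)$-maximizers whenever one exists.

\begin{cor}[Worst-case risk] \label{cor:risk}
For $d\geq 3$, $n\geq 10^4d$, and $M\geq C\log n$, up to universal constant factors,
\[
	\mathcal{R}(d,M,n)\asymp 1\wedge\frac{Md}n.
\]
\end{cor}

\begin{proof}
Condition (\ref{eq:global}) implies (\ref{asm:HD}) for every $\delta\leq 1$.
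The upper bound follows by integrating the tail bound of Theorem~\ref{thm:upper} and using $h^2\leq 2$.
For the lower bound, apply Theorem~\ref{thm:lower} with $\delta^2=10^{-4}\wedge(cMd/n)$, and note that $2\delta-n^{-1/2}\geq\delta$.
In that family, $p/p_0\leq 100nN$.
So (\ref{eq:ub}) gives (\ref{eq:global}) if $c$ is small and $C$ is large.
\end{proof}

\section{Comparison} \label{sec:comp}

\subsection{Kullback--Leibler Loss}

In a regular family, the MLE satisfies $\Pn\log(\hat p/p_0)=K(\hat p\midd p_0)$.
For $d=1$, Chernoff's bound for the two tails of $\Pn T$ gives the classical inequality $\Pr(nK(\hat p\midd p_0)>t)\leq 2e^{-t}$.
For general $d$, (\ref{eq:lr}) bounds the same loss under (\ref{asm:HD}).
For $d=2$ and without (\ref{asm:HD}), the two losses separate.

\begin{exa}[Small Hellinger loss and diverging Kullback--Leibler loss] \label{exa:two}
In the family of Section~\ref{sec:three}, keep only the points $a$ and $x_j$ and the last two coordinates of $T$.
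Let $p_0$ have parameter $(-1/r_J,0)$, with $J=\lceil e^{64n^2}\rceil$.
As in the proof of Theorem~\ref{thm:three}, with probability tending to one the MLE exists and satisfies $n\hat P(\{x_i\})\geq 3/4$ for some $i\geq J$.
Since $P_0(\{x_i\})\leq 1/J$, inequality (\ref{eq:kaji}) gives
\[
	K(\hat p\midd p_0)\geq\frac1{4n}\log\frac{3J}{4n}\to\infty.
\]
Nevertheless, $h(\hat p,p_0)^2=O_P(1/n)$ by Theorem~\ref{thm:two}.
\end{exa}

\subsection{Entropy Condition}

Let $N_{[\,]}$ denote the Hellinger bracketing number, and let $\cP_\delta=\{p\in\cP:h(p,p_0)\leq\delta\}$.
\citet[Theorem 8]{k2026} obtains the rate $\delta$ under the condition
\begin{equation} \label{asm:BE} \tag{BE}
	\int_0^\delta\sqrt{1+\log N_{[\,]}(\varepsilon,\cP_\delta)}\,d\varepsilon\leq\delta^2\sqrt n.
\end{equation}
Theorem~\ref{thm:two} cannot be derived in this way.

In Example~\ref{exa:two}, take $n^{-1/2}\leq\delta\leq 1$.
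For each $i\in[J,2J]$, tilt $p_0$ by a positive multiple of $\ell_i$ until $x_i$ has mass $\delta^2/4$.
The multiple is $O(n^2)$.
So, apart from normalization, the tilt changes the masses of the points $x_j$ with $j>i$ by factors $1+o(1/n)$, and it leaves $a$ unchanged.
The points $x_j$ with $j<i$ have total mass $O(n^{-2})$ before and after the tilt.
For large $n$, we obtain $J$ members of $\cP_\delta$ at mutual distances exceeding $\delta/2$.
The integral in (\ref{asm:BE}) is then at least $4n\delta$, so (\ref{asm:BE}) fails at all these radii.

\subsection{Boundedness Conditions}

Condition (\ref{asm:HD}) follows from the usual boundedness assumptions, but it does not require bounded likelihood ratios.

\begin{prop} \label{prop:suff}
Condition (\ref{asm:HD}) holds in each of the following cases.
\begin{enumerate}
\item[(i)] $\lVert g\rVert_\infty\leq A\lVert g\rVert_2$ for all $g\in V$, $3A\delta<1$, and $M=3$.
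\item[(ii)] $\mathcal{X}$ is finite, each point has $P_0$-mass at least $\pi>0$, and $M=3+8\log(1+\delta/\sqrt\pi)$.
\item[(iii)] $\cP=\{N(\theta,I_d):\theta\in\R^d\}$ and $M=3$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $h(p,p_0)\leq\delta$ and $f=\log(p/p_0)$.

(i) If $\lVert f\rVert_\infty\geq 1$, then $g=f/\lVert f\rVert_\infty$ satisfies $1\leq A\lVert g\rVert_2\leq A\tn f\leq 3A\delta$, a contradiction.
So $p/p_0<4$, and (\ref{eq:kaji}) applies.

(ii) Use $p/p_0\leq(1+\delta/\sqrt\pi)^2$ in (\ref{eq:ub}).

(iii) Here $K=-4\log(1-h^2/2)\leq 3h^2$ for $h\leq 1$.
\end{proof}

By (i), Theorem~\ref{thm:upper} recovers the Hellinger rate $d/n$ when $A^2d/n$ is small, which is the regime of \citet{bs1991}.
By (ii), it also applies to log-linear models for sparse tables, at a cost that is only logarithmic in the smallest cell probability.

\section{Application to Sieve Maximum Likelihood} \label{sec:sieve}

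We now allow $P_0$ to lie outside the model.
For exponential-family sieves, the rate is then determined by two Hellinger bounds on the Kullback--Leibler divergence.
One controls the approximation error, and the other controls the stochastic error.

\begin{thm}[Sieve MLE without an entropy condition] \label{thm:sieve}
Let $P_0$ be arbitrary, and let $\cP_n$ be regular exponential families with $d_n\geq 1$ parameters.
Suppose that $q_n\in\cP_n$, $M_n\geq 1$, $\delta_n>0$, and $\gamma_n\leq 1$ satisfy $\gamma_n/\delta_n\to\infty$ and
\begin{gather}
	h(p_0,q_n)^2+P_0\Bigl(\log\frac{p_0}{q_n}\,\one\Bigl\{\frac{p_0}{q_n}>4\Bigr\}\Bigr)=O(\delta_n^2), \label{eq:s1}\\
	K(p\midd q_n)\leq M_nh(p,q_n)^2\quad\text{for all }p\in\cP_n\text{ with }h(p,q_n)\leq\gamma_n, \label{eq:s2}\\
	M_nd_n=O(n\delta_n^2). \label{eq:s3}
\end{gather}
If $\hat p_n\in\cP_n$ satisfies $\Pn\log\hat p_n\geq\Pn\log q_n-O_P(\delta_n^2)$, then $h(p_0,\hat p_n)=O_P(\delta_n)$.
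\end{thm}

\begin{rem}
\citet[Theorem 8]{k2026} covers arbitrary sieves.
For exponential families, Theorem~\ref{thm:sieve} replaces its condition (\ref{asm:BE}) by (\ref{eq:s2}) and (\ref{eq:s3}).
It also needs only the first power of the logarithm in (\ref{eq:s1}), rather than the second.
\end{rem}

\begin{proof}
Fix a large $t$.
For large $n$, Theorem~\ref{thm:upper} applies with true density $q_n$ and radius $t\delta_n$.
It gives a measurable set $E_n\subset\mathcal{X}^n$ with $Q_n^n(E_n)\leq e^{-cnt^2\delta_n^2}$, outside which
\[
	\bigl(h(p,q_n)-t\delta_n\bigr)_+^2\leq t^2\delta_n^2-\Pn\log\frac p{q_n}\qquad\text{for every }p\in\cP_n.
\]
By (\ref{eq:kaji}) and (\ref{eq:s1}), $K(p_0\midd q_n)=O(\delta_n^2)$.
By (\ref{eq:s3}), $n\delta_n^2$ is bounded away from zero.
The data processing inequality, applied to the indicator of $E_n$, gives
\[
	P_0^n(E_n)\leq\frac{nK(p_0\midd q_n)+\log 2}{cnt^2\delta_n^2}=O(t^{-2}).
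\]
Taking $p=\hat p_n$ shows that $h(\hat p_n,q_n)=O_P(\delta_n)$.
The triangle inequality and (\ref{eq:s1}) complete the proof.
\end{proof}

\section{Conclusion} \label{sec:conc}

We determined the dimensions in which maximum likelihood has a Hellinger guarantee over all exponential families.
The table shows the worst case over regular families and true parameters.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $d=1$ & $d=2$ & $d\geq 3$\\
\midrule
$K(\hat p\midd p_0)$ & $O_P(1/n)$ & can diverge & can diverge\\
$h(\hat p,p_0)^2$ & $O_P(1/n)$ & $O_P(1/n)$ & can tend to $2$\\
\bottomrule
\end{tabular}
\end{center}
From three parameters on, some condition is indispensable.
A Hellinger bound on the Kullback--Leibler divergence with multiple $M$ is enough by itself, and it gives the rate $Md/n$ for both losses.

The sharpness of this rate is a worst-case statement, and a particular family may do better.
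Our lower bound also requires $M\gtrsim\log d$.
When $d$ grows and $1\ll M\ll\log d$, we do not know whether the factor $M$ is needed.

\end{document}
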